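\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[mathscr]{euscript}
\usepackage{algorithm}
\usepackage{algorithmic}
\def\argmin{\mathop{\rm argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{\LARGE \bf Suboptimality Versus Infeasibility of the Iterates: Exact Worst-Case Trade-offs in Distributed Least-Norm Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The iteratively regularized push-pull method for bilevel optimization over directed networks has a rate $k^{-p}$ for the suboptimality of its iterates and a rate $k^{-q}$ for their infeasibility, and its tuning trades one against the other. We determine this trade-off exactly on smooth convex least-norm problems, for worst-case bounds that do not depend on the dimension. (i) With admissible weights, admissible step-sizes of order at most $k^{-a}$, $0\le a<1$, and nonincreasing vanishing regularization, the method can attain exactly the pairs with $2q+\min\{p,q\}\le 2(1-a)$. (ii) Deterministic first-order methods, assessed at the points where they evaluate gradients, can attain exactly the pairs with $q+\min\{p,q\}\le 2$. Moreover, such a method needs $\Omega(1/\epsilon)$ rounds to reach infeasibility $\epsilon$ if it always keeps the suboptimality below $\epsilon$, whereas $\tilde{\mathcal O}(1/\sqrt{\epsilon})$ rounds are known to suffice when only the output is assessed. The lower bounds come from one construction, which forces the iterates to follow the Tikhonov trajectory.
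\end{abstract}

\section{Introduction}
We study the limits of first-order methods for the problem
\begin{align}\label{eq:problem}
\min_{x\in\mathbb R^n}\ f(x)\quad\hbox{s.t.}\quad x\in\argmin_{x'\in\mathbb R^n}\ g(x'),
\end{align}
where $f\triangleq\frac1m\sum_{i=1}^mf_i$, $g\triangleq\frac1m\sum_{i=1}^mg_i$, and the pair $(f_i,g_i)$ is held by agent $i$ of a directed network.
\begin{assumption}\label{as:problem}
Each $f_i$ is $\mu_f$--strongly convex and $L_f$--smooth, each $g_i$ is convex and $L_g$--smooth, and $g$ has a minimizer.
\end{assumption}
Let $x^*$ be the solution. The \emph{suboptimality} of a point $x$ is $f(x)-f(x^*)$, which can be negative, and its \emph{infeasibility} is $g(x)-g(x^*)$. Yousefian~\cite{You21} introduced this model and solved it by a push-pull method with step-sizes of order $k^{-a}$ and regularization parameters of order $k^{-b}$, where $0<b<a$ and $a+b<1$. When $2a+3b<2$, Theorem~1 of \cite{You21} bounds the two errors of the averaged iterate by $\mathcal O(k^{-p})$ and $\mathcal O(k^{-q})$ with
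\begin{align}\label{eq:old}
p=2-2a-3b,\qquad q=b.
\end{align}
All these pairs satisfy $p+5q<2$. We ask how much of this trade-off is due to the analysis, how much to the algorithm, and how much to the problem.

\noindent\textbf{The least-norm special case:} Our lower bounds already hold for the selection of a least-norm minimizer, one of the two special cases singled out in \cite{You21}. Let $\mathscr P$ be the class of instances, in all dimensions $n$, that satisfy Assumption~\ref{as:problem} with
\begin{align*}
f_i(x)=\tfrac12\|x\|^2,\quad L_g=1,\quad \|\nabla g_i(0)\|\le1,\quad\|x^*\|\le1.
\end{align*}

\noindent\textbf{Existing theory:} The method of \cite{You21} builds on Push-Pull~\cite{PSXN21}. It was extended to variational inequality constraints in \cite{QYZ24}, with rates for the consensus errors. In the centralized setting, the iterates of the minimal norm gradient method~\cite{BS14} have nonpositive suboptimality and reach infeasibility $\mathcal O(k^{-1/2})$. Accelerated methods with vanishing regularization make both errors at most $\epsilon$ in $\tilde{\mathcal O}(1/\epsilon)$ steps, at averaged or selected points and for merely convex $f$ \cite{MST26,ST26}; see \cite{ABCR22} for related dynamics. The order $\tilde{\mathcal O}(1/\sqrt\epsilon)$ is reached by the output of bisection methods~\cite{WSJ24,ZCXZ24} and, for strongly convex $f$, by accelerated methods with a fixed regularization parameter~\cite{SBY25,SSJ26}.

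The closest lower bounds are those of Zhang et al.~\cite{ZCXZ24}. They show that zero-respecting methods cannot control $|f(x)-f(x^*)|$, and that the single-level bound $\Omega(1/\sqrt\epsilon)$ applies to each error separately. Song et al.~\cite{SSJ26} give sharp bounds on the errors of exact regularized solutions.

\noindent\textbf{Research gap and contributions:} None of these lower bounds forces a trade-off between $p$ and $q$. We prove that the iterates are subject to one, and we find its exact form for rates that hold uniformly on $\mathscr P$.

\noindent(i) A deterministic first-order method can have the rates $(p,q)$ at the points where it evaluates gradients if and only if $q+\min\{p,q\}\le2$ (Theorems~\ref{th:all} and~\ref{th:acc}). The lower bound allows unlimited communication, and the matching method uses a complete graph.

\noindent(ii) On every network that satisfies Assumption~\ref{as:RC}, the schedules of Assumption~\ref{as:rules} give the method of \cite{You21} exactly the pairs with $2q+\min\{p,q\}\le2(1-a)$ (Theorems~\ref{th:pp} and~\ref{th:upper}). Thus the best common exponent of the two errors is below $1/3$ in \eqref{eq:old}, is $2/3$ for that method, and is $1$ for the methods in~(i).

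\noindent(iii) Our upper bounds for the method of \cite{You21} hold for all instances that satisfy Assumption~\ref{as:problem}. Whenever the exponent $p$ in \eqref{eq:old} is positive and $\nabla f(x^*)\ne0$, the suboptimality is in fact eventually negative. Beyond the line $2a+3b=2$, its exact worst-case exponent on $\mathscr P$ is $2(1-a-b)$.

The main observation is that a method cannot exclude a minimizer lying just ahead of its iterates. To keep the suboptimality small, it must therefore pass through narrow gates along the Tikhonov trajectory. We place a new hard subproblem before each gate. The subproblems are Nesterov's chains~\cite{Nes18}, combined with the usual resisting oracle~\cite{NY83,CDHS20}. Hiding parts of a function from certain regions is a familiar device in lower bounds for parallel optimization~\cite{BJLLS19}.

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The matrices $\mathbf x_k,\mathbf y_k\in\mathbb R^{m\times n}$ have rows $x_{i,k},y_{i,k}$, and $\nabla\mathbf f(\mathbf x_k),\nabla\mathbf g(\mathbf x_k)$ have rows $\nabla f_i(x_{i,k}),\nabla g_i(x_{i,k})$. Points are treated as rows when convenient. The letter $c$ denotes a positive constant that may change from line to line and never depends on $n$.

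\section{Algorithm outline}
Algorithm~\ref{alg} is the method of \cite{You21}. Its step-sizes $\boldsymbol\gamma_k=\mathrm{diag}(\gamma_{1,k},\ldots,\gamma_{m,k})\ge0$ and regularization parameters $\lambda_k>0$ are fixed in advance. On $\mathscr P$ we start it at $\mathbf x_0=0$.

\begin{algorithm}
\caption{Iteratively Regularized Push-Pull \cite{You21}}\label{alg}
\begin{algorithmic}[1]
\STATE Write $\mathbf G_k\triangleq\nabla\mathbf g(\mathbf x_k)+\lambda_k\nabla\mathbf f(\mathbf x_k)$ and set $\mathbf y_0:=\mathbf G_0$.
\FOR{$k=0,1,\ldots$}
\STATE $\mathbf x_{k+1}:=\mathbf R(\mathbf x_k-\boldsymbol\gamma_k\mathbf y_k)$
\STATE $\mathbf y_{k+1}:=\mathbf C\mathbf y_k+\mathbf G_{k+1}-\mathbf G_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:RC}
The matrices $\mathbf R$ and $\mathbf C^T$ are nonnegative and row-stochastic with positive diagonals, and their digraphs have spanning trees with a common root.
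\end{assumption}
By \cite{PSXN21}, there are then vectors $u,v\ge0$ with $u^T\mathbf R=u^T$, $\mathbf Cv=v$ and $u^T\mathbf 1=\mathbf 1^Tv=m$, such that $\mathbf R-\frac1m\mathbf 1u^T$ and $\mathbf C-\frac1mv\mathbf 1^T$ have spectral radii below one. Hence these two matrices contract by a factor $\sigma\in(0,1)$ in suitable norms $\|\cdot\|_{\mathbf R}$ and $\|\cdot\|_{\mathbf C}$ on $\mathbb R^{m\times n}$, which are equivalent to $\|\cdot\|$ uniformly in $n$. We put
\begin{align*}
&\bar x_k\triangleq\tfrac1mu^T\mathbf x_k,\quad \xi_k\triangleq\mathbf x_k-\mathbf 1\bar x_k,\quad \hat\gamma_k\triangleq\max\nolimits_i\gamma_{i,k},\\
&\bar y_k\triangleq\tfrac1m\mathbf 1^T\mathbf y_k,\quad \eta_k\triangleq\mathbf y_k-v\bar y_k,\quad \alpha_k\triangleq\tfrac1mu^T\boldsymbol\gamma_kv,
\end{align*}
and $\Lambda_k\triangleq1-\lambda_{k+1}/\lambda_k$. The following schedules include all those of \cite{You21}.
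\begin{assumption}[Update rules]\label{as:rules}
For some $a\in[0,1)$ and $\bar\gamma,\theta>0$, we have $\hat\gamma_k\le\bar\gamma(k+1)^{-a}$ and $\alpha_k\ge\theta\hat\gamma_k$ for all $k$. The sequence $\{\lambda_k\}$ is nonincreasing and tends to zero.
\end{assumption}
Algorithm~\ref{alg} belongs to the following much larger class.
\begin{definition}\label{def:method}
In round $k=0,1,\ldots$ of a \emph{first-order method} for $\mathscr P$, each agent $i$ evaluates $g_i$ and $\nabla g_i$ at one point $x_{i,k}$, its \emph{iterate}. The iterate may be any deterministic function of $n$ and of the answers received by all agents in earlier rounds. The method \emph{attains} $(p,q)$, where $p,q>0$, if there is a constant $C$ such that
\begin{equation}\label{eq:rates}
\begin{aligned}
f(x_{i,k})-f(x^*)&\le C(k+1)^{-p},\\
g(x_{i,k})-g(x^*)&\le C(k+1)^{-q}
\end{aligned}
\end{equation}
for all $i$, all $k$ and all instances in $\mathscr P$.
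\end{definition}
\begin{remark}
The method is not told the value $\min g$. Our lower bounds do not apply to randomized methods, or to methods that explore with one sequence and report an unrelated one. As usual for dimension-free bounds, the hard instance depends on the horizon, and its dimension may grow with it.
\end{remark}

\section{Preliminaries of the analysis}
We first collect the network recursions used in \cite{PSXN21,You21}.
\begin{lemma}[Network recursions]\label{lem:net}
Under Assumption~\ref{as:RC}, we have $\bar y_k=\frac1m\mathbf 1^T\mathbf G_k$ and, with $c$ depending only on $\mathbf R,\mathbf C$,
\begin{align}
\bar x_{k+1}&=\bar x_k-\alpha_k\bar y_k-\tfrac1mu^T\boldsymbol\gamma_k\eta_k,\label{eq:n1}\\
\|\xi_{k+1}\|_{\mathbf R}&\le\sigma\|\xi_k\|_{\mathbf R}+c\hat\gamma_k\|\mathbf y_k\|,\label{eq:n2}\\
\|\eta_{k+1}\|_{\mathbf C}&\le\sigma\|\eta_k\|_{\mathbf C}+c\|\mathbf G_{k+1}-\mathbf G_k\|,\label{eq:n3}\\
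\|\mathbf x_{k+1}-\mathbf x_k\|&\le c\left(\|\xi_k\|+\hat\gamma_k\|\mathbf y_k\|\right).\label{eq:n4}
\end{align}
\end{lemma}
\begin{proof}
Multiplying the two updates by $\frac1m\mathbf 1^T$ and $\frac1mu^T$ gives the formula for $\bar y_k$ and \eqref{eq:n1}. The inequalities follow from
\begin{align*}
&\xi_{k+1}=(\mathbf R-\tfrac1m\mathbf 1u^T)(\xi_k-\boldsymbol\gamma_k\mathbf y_k),\\
&\eta_{k+1}=(\mathbf C-\tfrac1mv\mathbf 1^T)\eta_k+(\mathbf I-\tfrac1mv\mathbf 1^T)(\mathbf G_{k+1}-\mathbf G_k),
\end{align*}
and $\mathbf x_{k+1}-\mathbf x_k=(\mathbf R-\mathbf I)\xi_k-\mathbf R\boldsymbol\gamma_k\mathbf y_k$.
\end{proof}

The next lemma limits the speed of Algorithm~\ref{alg}, whatever its regularization schedule.
\begin{lemma}[Bounded response]\label{lem:resp}
Let Assumptions~\ref{as:RC} and~\ref{as:rules} hold, $f_i=\frac12\|\cdot\|^2$ and $\mathbf x_0=0$. Replace $\nabla\mathbf g(\mathbf x_k)$ in Algorithm~\ref{alg} by arbitrary matrices $\mathbf d_k$. There is a constant $B$, depending only on the weights and the schedules, such that for all $K$,
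\begin{align*}
\max\{\|\mathbf y_K\|,\|\xi_K\|\}\le B\max\nolimits_{k\le K}\|\mathbf d_k\|.
\end{align*}
The same bound holds for each column separately.
\end{lemma}
\begin{proof}
The recursion is linear and does not couple the columns. So it suffices to prove the displayed bound when $\|\mathbf d_k\|\le1$ for $k\le K$. Let $P\triangleq1+\max_{k\le K}\lambda_k\|\mathbf x_k\|$. Up to time $K$ we have $\|\mathbf G_k\|\le P$, so Lemma~\ref{lem:net} bounds $\|\mathbf y_k\|$, $\|\xi_k\|$ and $\|\mathbf x_{k+1}-\mathbf x_k\|$ by $cP$. It remains to bound $P$.

We have $\|\mathbf G_{k+1}-\mathbf G_k\|\le2+cP(\lambda_k+\Lambda_k)$ for $k<K$, and $\|\eta_0\|\le c$. Hence \eqref{eq:n3} gives
\begin{align*}
\|\eta_k\|\le c+cP\textstyle\sum_{l<k}\sigma^{k-l}(\lambda_l+\Lambda_l).
\end{align*}
Also, $\|\bar y_k-\lambda_k\bar x_k\|\le c(1+\lambda_kP)$. Define
\begin{align*}
\pi_k\triangleq\textstyle\sum_{l\le k}\sigma^{k-l}\lambda_l,\qquad \pi_k'\triangleq\textstyle\sum_{l<k}\sigma^{k-l}(\lambda_l-\lambda_{l+1}).
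\end{align*}
Then $\pi_k\to0$ and $\sum_k\pi_k'<\infty$. Let $\chi_k\triangleq\lambda_k\|\bar x_k\|$. We use \eqref{eq:n1} together with $\lambda_{k+1}\le\lambda_k$, $\hat\gamma_k\le\min\{\bar\gamma,\alpha_k/\theta\}$, and $\lambda_k\Lambda_l\le\lambda_l-\lambda_{l+1}$ for $l<k$. Whenever $\alpha_k\lambda_k\le1$, this gives
\begin{align*}
\chi_{k+1}\le(1-\alpha_k\lambda_k)\chi_k+c\alpha_k\lambda_k(1+P\pi_k)+cP\pi'_k.
\end{align*}
For large $k_0$ and $k_0\le k\le K$, it follows that
\begin{align*}
\chi_k\le\chi_{k_0}+c+cP\left(\sup\nolimits_{l\ge k_0}\pi_l+\textstyle\sum_{l\ge k_0}\pi'_l\right).
\end{align*}
Moreover, $\lambda_k\|\mathbf x_k\|\le\sqrt m\chi_k+c\lambda_kP$. We can thus fix $k_0$, independently of $K$ and the inputs, so that $\lambda_k\|\mathbf x_k\|\le c(1+\chi_{k_0})+P/2$ for $k_0\le k\le K$. The iterates up to time $\min\{k_0,K\}$ are bounded by a constant. Therefore $P\le c+P/2$.
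\end{proof}

The following lemma is the source of both lower bounds. A point $z$ with $\nabla g(z)=-\kappa z$, $\kappa>0$, lies on the Tikhonov trajectory. Until an iterate has essentially crossed the hyperplane through $z$ orthogonal to $z$, the answers are consistent with a minimizer next to $z$.
\begin{lemma}[A hidden minimizer]\label{lem:gate}
Let $g$ be convex and $\frac12$--smooth, and let $\nabla g(z)=-\kappa z$ with $\kappa>0$. Let $\mathcal X$ be a finite subset of
\begin{align*}
\mathcal H(z)\triangleq\left\{x:\ \langle z,x\rangle\le(1-\kappa/2)\|z\|^2\right\}.
\end{align*}
Then some convex $1$--smooth function $\tilde g$ has the same values and gradients as $g$ on $\mathcal X$, is minimized at $(1+\kappa)z$, and satisfies $\tilde g(x)-\min\tilde g\ge\kappa\langle z,z-x\rangle$ for all $x$.
\end{lemma}
\begin{proof}
By \cite[Theorem~4]{THG17}, finitely many triples $(x_s,d_s,\phi_s)$ are the points, gradients and values of a convex $1$--smooth function if and only if, for all $s,t$,
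\begin{align}\label{eq:interp}
\phi_s\ge\phi_t+\langle d_t,x_s-x_t\rangle+\tfrac12\|d_s-d_t\|^2.
\end{align}
Take the triples of $g$ on $\mathcal X\cup\{z\}$, which satisfy \eqref{eq:interp}. With $d\triangleq\nabla g(z)$ and $\phi\triangleq g(z)-\frac12\|d\|^2$, add the triple $(z-d,0,\phi)$.

When $s$ is the new triple, expanding \eqref{eq:interp} gives exactly the inequality with $x_s=z$, which holds. When $t$ is the new triple, we need $g(x)-\phi\ge\frac12\|\nabla g(x)\|^2$. This is an equality for $x=z$. For $x\in\mathcal X$ we have $\langle d,x-z\rangle\ge\frac12\|d\|^2$, and $\frac12$--smoothness gives
\begin{align*}
g(x)-\phi&\ge\tfrac12\|d\|^2+\langle d,x-z\rangle+\|\nabla g(x)-d\|^2\\
&\ge\|d\|^2+\|\nabla g(x)-d\|^2\ge\tfrac12\|\nabla g(x)\|^2.
\end{align*}
So $\tilde g$ exists. The last claim follows from its tangent at $z$ and $\tilde g(z)\ge\phi$.
\end{proof}

Two more lemmas serve the upper bounds. Let $F_\lambda\triangleq g+\lambda f$, let $x^*_\lambda$ be its minimizer, and put $E_\lambda\triangleq F_\lambda-\min F_\lambda$ and $L_\lambda\triangleq L_g+\lambda L_f$.
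\begin{lemma}[Regularized gaps]\label{lem:tik}
Let Assumption~\ref{as:problem} hold and $Q_*\triangleq\|\nabla f(x^*)\|$. Then $\|x^*_\lambda-x^*\|\le Q_*/\mu_f$, and for all $x,x'$:

\noindent(i) $f(x)-f(x^*)\le E_\lambda(x)/\lambda-\lambda Q_*^2/(2L_\lambda)$.

\noindent(ii) $g(x)-g(x^*)\le E_\lambda(x)+\lambda Q_*^2/(2\mu_f)$.

\noindent(iii) $E_\lambda(x)\le2E_\lambda(x')+L_\lambda\|x-x'\|^2$.

\noindent(iv) If $\lambda'=(1-\Lambda)\lambda$ with $0\le\Lambda\le\frac12$, then, with $c$ depending only on $\mu_f$ and $L_f$, we have $\|x^*_{\lambda'}-x^*_\lambda\|\le c\Lambda Q_*$ and
\begin{align*}
\sqrt{E_{\lambda'}(x)}\le\sqrt{E_\lambda(x)}+c\Lambda\sqrt\lambda\,Q_*.
\end{align*}
\end{lemma}
\begin{proof}
We have $\|\nabla F_\lambda(x^*)\|=\lambda Q_*$. Strong convexity gives the first claim, and smoothness gives $E_\lambda(x^*)\ge\lambda^2Q_*^2/(2L_\lambda)$. Now consider
\begin{align*}
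g(x)-g(x^*)+\lambda(f(x)-f(x^*))=E_\lambda(x)-E_\lambda(x^*).
\end{align*}
Part (i) follows from $g(x)\ge g(x^*)$, and (ii) from $f(x)-f(x^*)\ge-Q_*^2/(2\mu_f)$. Part (iii) follows from the descent lemma and $\|\nabla F_\lambda\|^2\le2L_\lambda E_\lambda$.

For (iv), let $A\triangleq\|\nabla f(x^*_\lambda)\|\le(1+L_f/\mu_f)Q_*$. Since $\|\nabla F_{\lambda'}(x^*_\lambda)\|=\Lambda\lambda A$, we get $\|x^*_{\lambda'}-x^*_\lambda\|\le2\Lambda A/\mu_f$ and $E_{\lambda'}(x^*_\lambda)\le\Lambda^2\lambda A^2/\mu_f$. By convexity of $f$ and $\|x-x^*_\lambda\|^2\le2E_\lambda(x)/(\lambda\mu_f)$,
\begin{align*}
E_{\lambda'}(x)&=E_{\lambda'}(x^*_\lambda)+E_\lambda(x)-\Lambda\lambda(f(x)-f(x^*_\lambda))\\
&\le\left(\sqrt{E_\lambda(x)}+\Lambda A\sqrt{\lambda/\mu_f}\right)^2.
\end{align*}
\end{proof}

\begin{lemma}[A scalar recursion]\label{lem:rec}
Let $h_k=h_0(k+1)^{\beta-1}$ and $e_k=e_0(k+1)^{-t}$, with $\beta\in(0,1)$, $h_0>0$ and $e_0,t\ge0$. Let $k_0$ be sufficiently large in terms of $h_0,\beta,t$. If $\Phi_k\ge0$ and $\Phi_{k+1}\le(1-h_k)\Phi_k+h_ke_k$ for $k\ge k_0$, then
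\begin{align*}
\Phi_k\le2e_k+\Phi_{k_0}\exp\left(-\textstyle\sum_{l=k_0}^{k-1}h_l\right)\quad\hbox{for }k\ge k_0.
\end{align*}
\end{lemma}
\begin{proof}
For large $k$ we have $h_k\le1$ and $e_{k+1}\ge(1-h_k/2)e_k$. Hence $\Phi_{k+1}-2e_{k+1}\le(1-h_k)(\Phi_k-2e_k)$.
\end{proof}

\section{Lower bound analysis}
\noindent\textbf{The hard function:} Fix integers $J,N\ge1$ and positive numbers $\epsilon,\ell_1,\ldots,\ell_J$ such that
\begin{align}\label{eq:standing}
\epsilon N^2\le10^{-3},\qquad \ell_j^2\ge300\epsilon,\qquad\textstyle\sum_{j=1}^J\ell_j\le\tfrac1{16}.
\end{align}
Take orthonormal vectors $e_{j,s}\in\mathbb R^n$ for $1\le j\le J$ and $1\le s\le N$. We write $x^j_s\triangleq\langle e_{j,s},x\rangle$ and call $x^j\in\mathbb R^N$ the $j$th \emph{block} of $x$. Define the radii
\begin{align*}
t_1\triangleq\tfrac12,\quad r_j\triangleq t_j+2\ell_j,\quad t_{j+1}\triangleq t_j+3\ell_j\quad(1\le j\le J),
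\end{align*}
and $r_{J+1}\triangleq\frac78$. Note that $t_{J+1}\le\frac{11}{16}$. Put $\omega_1\triangleq1$ and $\omega_j\triangleq\ell_j$ for $j\ge2$.

Let $\mathcal V$ be the set of vectors $\zeta$ in the span of the $e_{j,s}$ with $\|\zeta\|\le1$ and $|\zeta^j_s|\le2/\sqrt N$ for all $j,s$. We measure progress by
\begin{align*}
\psi(x)\triangleq\max_{\zeta\in\mathcal V}\left\{\langle\zeta,x\rangle+\tfrac14\left(1-\|\zeta\|^2\right)\right\}.
\end{align*}
This function is convex, and $\nabla\psi(x)$ is the projection of $2x$ onto $\mathcal V$. Thus $\psi$ is $1$--Lipschitz and $2$--smooth. Since $\mathcal V$ is invariant under sign changes of coordinates, $x^j_s=0$ implies $\nabla\psi(x)^j_s=0$. Enlarging $\mathcal V$ to the unit ball shows that $\psi(x)\le\max\{\|x\|,\frac12\}$.

Let $H_j:\mathbb R\to\mathbb R$ satisfy $H_j(0)=0$ and $H_j'(t)=\min\{\max\{t,0\},\ell_j\}$. The hard function is
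\begin{equation}\label{eq:hard}
\begin{aligned}
g(x)\triangleq{}&\tfrac1{32}\textstyle\sum_{j=1}^J\sum_{s=1}^{N-1}\left(x^j_s-x^j_{s+1}\right)^2-\epsilon\sqrt Nx^1_1\\
&+\epsilon\textstyle\sum_{j=2}^JH_j\left(\psi(x)-t_j-\sqrt Nx^j_1\right).
\end{aligned}
\end{equation}
Each block $j\ge2$ is invisible until $\psi$ exceeds $t_j$:
\begin{align}\label{eq:hidden}
x^j=0\ \hbox{ and }\ \psi(x)\le t_j\quad\Longrightarrow\quad\nabla g(x)^j=0.
\end{align}
The function $g$ only generates the answers given to the method. Lemma~\ref{lem:gate} turns these answers into instances in $\mathscr P$.

\begin{lemma}[Gates on the Tikhonov trajectory]\label{lem:hard}
Under \eqref{eq:standing}, the function \eqref{eq:hard} is convex and $\frac12$--smooth. For $1\le j\le J+1$ there are $z_j\in\mathbb R^n$ and $\kappa_j\in[\frac78\epsilon,3\epsilon]$ such that:

\noindent(i) $\|z_j\|=r_j$ and $\nabla g(z_j)=-\kappa_jz_j$.

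\noindent(ii) $\langle z_j,x\rangle\le r_j\psi(x)$ for all $x$, and $\psi(x)\le t_j$ implies $x\in\mathcal H(z_j)$.

\noindent(iii) For $j\le J$, the $j$th block of $z_j$ equals $\omega_jw$ for a vector $w$ with $\|w\|\ge0.49$ and $|w_s|\le2\|w\|/\sqrt N$ for all $s$.
\end{lemma}
\begin{proof}
Each $H_j$ is convex and nondecreasing, so $g$ is convex. On each block, the quadratic part has Hessian $\frac1{16}\mathcal L$, where $\mathcal L$ is the Laplacian of a path and $\|\mathcal L\|_{\rm op}\le4$. The map from $x$ to the vector of arguments of the $H_j$ is $(\sqrt J+\sqrt N)$--Lipschitz. Hence the last term of \eqref{eq:hard} has smoothness constant at most $\epsilon(2J+2N+2\sum_j\ell_j)$. This is below $\frac14$, because \eqref{eq:standing} gives $J\le1/(16\sqrt{300\epsilon})$.

For $\mu\in[\epsilon,3\epsilon]$, let $w\in\mathbb R^N$ solve
\begin{align}\label{eq:w}
\left(\tfrac1{16}\mathcal L+\mu\mathbf I\right)w=\epsilon\sqrt N\,(1,0,\ldots,0)^T.
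\end{align}
The matrix is a nonsingular M-matrix, so $w\ge0$. Summing all equations shows that the mean of $w$ is $\bar w=\epsilon/(\mu\sqrt N)$. Summing those with index above $s$ gives
\begin{align*}
w_s-w_{s+1}=16\mu\textstyle\sum_{l>s}w_l\in[0,16\mu N\bar w].
\end{align*}
Since $16\mu N^2\le0.05$, we obtain
\begin{align}\label{eq:flat}
\epsilon/\mu\le\|w\|\le\sqrt N\max\nolimits_sw_s\le1.05\,\epsilon/\mu.
\end{align}
Let $z$ be the vector in the span of the $e_{l,s}$ with blocks $z^l=\omega_lw$ for $l\le\min\{j,J\}$ and $z^l=0$ otherwise. Then $\|w\|\le\|z\|\le1.002\|w\|$. By \eqref{eq:flat}, $\|z\|\ge1$ at $\mu=\epsilon$ and $\|z\|<\frac12$ at $\mu=3\epsilon$. We choose $\mu$ so that $\|z\|=r_j$ and set $z_j\triangleq z$. Then (iii) holds, $z/r_j\in\mathcal V$, and $\sqrt Nw_1\le1.05\cdot\frac78<1$.

The vector $z/r_j$ is the projection of $2z$ onto the unit ball, and hence onto $\mathcal V$. So $\psi(z)=r_j$ and $\nabla\psi(z)=z/r_j$. At $z$, the argument of $H_l$ is at least $r_l-t_l-\ell_l=\ell_l$ if $l\le j$, and is negative if $l>j$. By \eqref{eq:w},
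\begin{align*}
\nabla g(z)=-\mu z+\left(\epsilon/r_j\right)\left(\textstyle\sum_{l=2}^{\min\{j,J\}}\ell_l\right)z,
\end{align*}
which proves (i) and the range of $\kappa_j$. For (ii), take $\zeta=z/r_j$ in the definition of $\psi$ and note that $r_j-t_j\ge\kappa_j/2$.
\end{proof}

We now run a method with $g_i=g$ for all $i$, during rounds $0,\ldots,K$. Let $\mathcal X_k$ be the set of all iterates of rounds before $k$. We say that the run \emph{has tolerances} $\delta_k\ge0$ if the following holds for every $k\le K$. Whenever a convex $1$--smooth function has the same values and gradients as $g$ on $\mathcal X_k$ and has a minimizer $z$ with $\|z\|\le1$, then
\begin{align}\label{eq:tol}
\|x_{i,k}\|^2\le\|z\|^2+\delta_k\quad\hbox{for all }i.
\end{align}
Giving such a function to all agents defines an instance in $\mathscr P$ with $\|x^*\|\le\|z\|$, on which the iterates through round $k$ are unchanged. So a suboptimality guarantee on $\mathscr P$ provides tolerances. The next result shows that a run with small tolerances must pass the gates one at a time.

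\begin{proposition}\label{prop:gates}
Let \eqref{eq:standing} hold, and split the rounds $0,\ldots,K$ into consecutive, possibly empty, windows $I_0,\ldots,I_J$. Let the run have tolerances $\delta_k$ with $25\delta_k+300\epsilon\le\ell_j^2$ for $k\in I_j$, $j\ge1$. Suppose that for all $i$:

\noindent(A) If $k\in I_0$, $\psi\le\frac12$ on $\mathcal X_k$, and $\|x_{i,k}\|^2\le1+\delta_k$, then $\psi(x_{i,k})\le\frac12$.

\noindent(B) If $k\in I_j$ with $j\ge1$, and $\psi\le t_j$ at all iterates of the windows before $I_j$, then $\|x_{i,k}-z_j\|\ge\ell_j/5$.

\noindent Then some instance in $\mathscr P$ produces the same iterates through round $K$ and has infeasibility at least $\epsilon/8$ on their convex hull.
\end{proposition}
\begin{proof}
We show by induction on $k$ that each iterate $x$ of a round $k\in I_j$ satisfies $\psi(x)\le t_{j+1}$ and, if $j\ge1$, also $x\in\mathcal H(z_j)$. Note that $(1+\kappa_j)r_j\le1$ for every $j$.

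Let $k\in I_0$. By induction and Lemma~\ref{lem:hard}(ii), $\mathcal X_k\subset\mathcal H(z_1)$. Lemma~\ref{lem:gate} and \eqref{eq:tol} give $\|x\|^2\le1+\delta_k$, and (A) gives the claim.

Let $k\in I_j$ with $j\ge1$. The iterates of earlier windows have $\psi\le t_j$, and the earlier iterates of $I_j$ lie in $\mathcal H(z_j)$. Thus $\mathcal X_k\subset\mathcal H(z_j)$. Lemma~\ref{lem:gate} and \eqref{eq:tol} give
\begin{align*}
\|x\|^2\le(1+\kappa_j)^2r_j^2+\delta_k\le r_j^2+3\kappa_j+\delta_k.
\end{align*}
In particular, $\|x\|\le r_j+\ell_j=t_{j+1}$, so $\psi(x)\le t_{j+1}$. If $x\notin\mathcal H(z_j)$, then
\begin{align*}
\|x-z_j\|^2&<\|x\|^2+r_j^2-(2-\kappa_j)r_j^2\\
&\le4\kappa_j+\delta_k\le12\epsilon+\delta_k\le\ell_j^2/25.
\end{align*}
This contradicts (B) and completes the induction.

All iterates therefore satisfy $\psi\le t_{J+1}\le\frac{11}{16}$, and so does their convex hull. We apply Lemma~\ref{lem:gate} to $z_{J+1}$ and $\mathcal X_{K+1}$. On the convex hull, the infeasibility of the resulting instance is at least $\kappa_{J+1}\cdot\frac78\left(\frac78-\frac{11}{16}\right)\ge\epsilon/8$.
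\end{proof}

For a general method, each gate costs on the order of $\epsilon^{-1/2}$ rounds. This gives our main result.
\begin{theorem}[Lower bound for all first-order methods]\label{th:all}
Let $\delta_0\ge\delta_1\ge\cdots\ge0$. Suppose that a method as in Definition~\ref{def:method} satisfies $\|x_{i,k}\|^2\le\|x^*\|^2+\delta_k$ for all $i$, all $k$ and all instances in $\mathscr P$. Then for every $K\ge1$ there is an instance in $\mathscr P$ on which
\begin{align*}
g(x_{i,k})-g(x^*)\ge\frac{c\,(1+\delta_0)^{-2}}{K+\left(\sum_{l=1}^K\sqrt{\delta_l}\right)^2}
\end{align*}
for all $i$ and all $k\le K$, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Only the rounds up to $K$ matter, so we redefine $\delta_k\triangleq0$ for $k>K$. Let $S\triangleq\sum_{l=1}^K\sqrt{\delta_l}$ and
\begin{align*}
&M\triangleq\lceil160S+\sqrt K\rceil,\quad N\triangleq64\lceil1+\delta_0\rceil M,\quad\epsilon\triangleq10^{-3}N^{-2},\\
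&J\triangleq\lfloor K/M\rfloor+1,\quad\ell_j\triangleq5\sqrt{\delta_{jM}+12\epsilon}.
\end{align*}
Let $I_j\triangleq\{k\le K:\lfloor k/M\rfloor=j\}$. Since $\{\delta_k\}$ is nonincreasing and $J\le2M$,
\begin{align*}
\textstyle\sum_j\ell_j\le5S/M+10M\sqrt{12\epsilon}\le\tfrac1{32}+\tfrac1{32}.
\end{align*}
So \eqref{eq:standing} holds, and the run has tolerances $\delta_k$ of the size required in Proposition~\ref{prop:gates}.

We take $n\triangleq JN+m(K+1)$ and choose the vectors $e_{j,s}$ during the run. In each round, the answers are computed as if the coordinates along unchosen vectors were zero. A vector is chosen when its coefficient in a gradient is first nonzero. It is taken orthogonal to the vectors already chosen and to all iterates so far, including those of the current round. The remaining vectors are chosen in the same way at the end. All answers are then those of the final function \eqref{eq:hard}. Moreover, a coordinate $(j,s)$ of an iterate can be nonzero only if it was nonzero in a gradient of an earlier round.

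If $x^j$ is supported on its first $s$ entries, then $\nabla g(x)^j$ is supported on its first $s+1$ entries. Hence each block gains at most one entry per round. By \eqref{eq:hidden}, a block $j\ge2$ gains none until an iterate has $\psi>t_j$.

Under the hypotheses of (A), only the first $M$ entries of block $1$ of $x=x_{i,k}$ can be nonzero, and the other blocks vanish. For $\zeta\in\mathcal V$ this gives $\langle\zeta,x\rangle\le2\sqrt{M/N}\|x\|\le\frac14$, so $\psi(x)\le\frac12$.

Under the hypotheses of (B), only the first $2M$ entries of $x^j$ can be nonzero. By Lemma~\ref{lem:hard}(iii), the part of $w$ on these entries has norm at most $2\sqrt{2M/N}\|w\|\le\frac12\|w\|$. Therefore $\|x-z_j\|\ge\frac12\omega_j\|w\|\ge\ell_j/5$.

Proposition~\ref{prop:gates} now gives infeasibility at least $\epsilon/8$. The claim follows from $M\le160S+2\sqrt K$.
\end{proof}

\begin{corollary}[Cost of a fixed tolerance]\label{cor:fixed}
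Let $\epsilon_f\in[0,1]$. Suppose that a method as in Definition~\ref{def:method} keeps the suboptimality of all its iterates at most $\epsilon_f$ on $\mathscr P$. To reach a sufficiently small infeasibility $\epsilon_g>0$ on every instance, it needs $\Omega\left(1/\sqrt{\epsilon_g(\epsilon_f+\epsilon_g)}\right)$ rounds.
\end{corollary}
\begin{proof}
Theorem~\ref{th:all} with $\delta_k=2\epsilon_f$ requires $K+2\epsilon_fK^2\ge c/\epsilon_g$.
\end{proof}

For Algorithm~\ref{alg}, each gate costs a total step-size on the order of $1/\epsilon$, even when the blocks are single coordinates.
\begin{theorem}[Lower bound for Algorithm~\ref{alg}]\label{th:pp}
Let Assumptions~\ref{as:RC} and~\ref{as:rules} hold and $p,q>0$. If Algorithm~\ref{alg} satisfies \eqref{eq:rates} on $\mathscr P$, or only satisfies it with $\bar x_k$ in place of $x_{i,k}$, then $2q+\min\{p,q\}\le2(1-a)$.
\end{theorem}
\begin{proof}
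By convexity, it suffices to treat $\bar x_k$. Suppose that the inequality fails. Then we can choose $0<q_0<\min\{q,1-a\}$ such that $p_0\triangleq\min\{p,q_0\}$ satisfies $2q_0+p_0>2(1-a)$. Let $\tau_k\triangleq\sum_{l<k}\hat\gamma_l$, so that $\tau_k\le c_0k^{1-a}$ for some $c_0>0$. With $B$ from Lemma~\ref{lem:resp} and $K$ large, set
\begin{align*}
&T\triangleq K^{q_0},\quad\epsilon\triangleq1/(20B\sqrt m\,T),\quad N\triangleq1,\\
&n\triangleq J\triangleq\lceil c_0K^{1-a}/T\rceil,\quad I_j\triangleq\{k\le K:\lfloor\tau_k/T\rfloor=j\},\\
&\ell_j\triangleq c'\left((jT)^{-p_0/(2-2a)}+T^{-1/2}\right).
\end{align*}
Here $c'$ is a large constant independent of $K$, and the $e_{j,1}$ are the standard basis. Since $p_0<1-a$ and $p_0\le q_0$, we have $\sum_j\ell_j=\mathcal O(K^{1-a-q_0-p_0/2})\to0$. So \eqref{eq:standing} holds for large $K$.

For $N=1$, the quadratic part of \eqref{eq:hard} is absent and $\mathcal V$ is the unit ball. Hence
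\begin{align}\label{eq:small}
\|\nabla g(x)\|\le2\epsilon,\qquad|\nabla g(x)^j|\le\epsilon\left(\omega_j+|x^j|\right).
\end{align}
Lemma~\ref{lem:resp} bounds $\|\mathbf y_k\|$ and $\|\xi_k\|$ by $2B\sqrt m\,\epsilon=1/(10T)$. Together with the guarantee for $\bar x_k$, the bound on $\xi_k$ gives the run tolerances $\delta_k=c((k+1)^{-p}+1/T)$, with $c$ independent of $c'$ and $K$. For $k\in I_j$ we have $c_0k^{1-a}\ge jT$. Thus $25\delta_k+300\epsilon\le\ell_j^2$ for $j\ge1$ if $c'$ is large enough.

Since $\mathbf R$ is row-stochastic, $\max_i\|x_{i,k}\|$ grows by at most $\hat\gamma_k\|\mathbf y_k\|$ in round $k$. It is therefore at most $\frac1{10}$ during $I_0$, which proves (A).

Assume the hypothesis of (B). For $j\ge2$, \eqref{eq:hidden} shows that column $j$ of the iterates and gradients vanishes before $I_j$. So column $j$ of the iterates also vanishes in the first round of $I_j$, and we start from that round. For $j=1$ we start from round $0$. In either case, the step-sizes $\hat\gamma_l$ used from the start until any given round of $I_j$ sum to less than $2T$.

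As long as all entries of column $j$ have been at most $\omega_j/5$ in modulus, \eqref{eq:small} and Lemma~\ref{lem:resp} bound column $j$ of $\mathbf y_l$ by $\omega_j/(10T)$. By induction, the entries stay at most $\omega_j/5$ in modulus throughout $I_j$. Lemma~\ref{lem:hard}(iii) then gives $\|x_{i,k}-z_j\|\ge0.29\,\omega_j\ge\ell_j/5$, which proves (B).

By Proposition~\ref{prop:gates}, the infeasibility of $\bar x_K$ on some instance is at least $\epsilon/8=cK^{-q_0}$. For large $K$ this contradicts \eqref{eq:rates}, because $q_0<q$.
\end{proof}

\section{Convergence and rate analysis}
We now show that both lower bounds are attained. For Algorithm~\ref{alg}, we track the regularized gap $E_{\lambda_k}$, where \cite{You21} tracks the distance to the Tikhonov trajectory. This also removes the condition $b<a$.
\begin{theorem}[Improved rates for Algorithm~\ref{alg}]\label{th:upper}
Let Assumptions~\ref{as:problem} and~\ref{as:RC} hold. Let $\hat\gamma_k=\hat\gamma_0(k+1)^{-a}>0$, $\lambda_k=\lambda_0(k+1)^{-b}$ and $\alpha_k\ge\theta\hat\gamma_k$, where $a\ge0$, $b,\theta>0$ and $\beta\triangleq1-a-b>0$. Put $Q\triangleq\max_i\|\nabla f_i(x^*)\|$ and $D\triangleq Q+\|\mathbf x_0-\mathbf 1x^*\|+\|\nabla\mathbf g(\mathbf 1x^*)\|$.

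There are $\gamma_*,c_1>0$ depending only on $\mathbf R,\mathbf C,\theta,\mu_f,L_f,L_g$, and $c_2,k_0$ depending also on $a,b,\hat\gamma_0,\lambda_0$, with the following property. If $a>0$ or $\hat\gamma_0\le\gamma_*$, then for all $k\ge k_0$ and $x\in\{\bar x_k,x_{1,k},\ldots,x_{m,k}\}$:

\noindent(a) The suboptimality $f(x)-f(x^*)$ is at most
\begin{align*}
\frac{c_1Q^2}{(\hat\gamma_0\lambda_0)^2(k+1)^{2\beta}}-\frac{\lambda_0\|\nabla f(x^*)\|^2}{4L_g(k+1)^b}+c_2D^2e^{-k^\beta/c_2}.
\end{align*}

\noindent(b) $g(x)-g(x^*)\le c_2D^2k^{-b}$ and $\|x-x^*_{\lambda_k}\|\le c_2Dk^{-\beta}$.

\noindent(c) $\|\xi_k\|+\|\eta_k\|\le c_2Dk^{-(1-b/2)}$.

\noindent In particular, if $2a+3b<2$ and $\nabla f(x^*)\ne0$, then $f(x)<f(x^*)$ for all large $k$.
\end{theorem}
\begin{proof}
In this proof, $c$ depends only on the data listed for $c_1$. We take $\gamma_*$ small, and $k_0$ so large that for $k\ge k_0$,
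\begin{align*}
\hat\gamma_k\le\gamma_*,\quad\lambda_k\le\min\{1,L_g/L_f\},\quad\Lambda_k\le\min\{\hat\gamma_k,\tfrac12\}.
\end{align*}
This is possible because $\Lambda_k\le1/(k+1)$ and $a<1$. Then $L_{\lambda_k}\le2L_g$. Write $E_k\triangleq E_{\lambda_k}$ and $\bar g_k\triangleq\nabla F_{\lambda_k}(\bar x_k)$.

First, we bound the consensus errors. By Lemma~\ref{lem:net}, $\|\bar y_k-\bar g_k\|\le c\|\xi_k\|$. So $\|\mathbf y_k\|\le cW_k$, where $W_k\triangleq\|\xi_k\|_{\mathbf R}+\|\eta_k\|_{\mathbf C}+\|\bar g_k\|$. From $\mu_f\lambda_k\|\bar x_k-x^*_{\lambda_k}\|\le\|\bar g_k\|$ and $\|x^*_{\lambda_k}-x^*\|\le Q/\mu_f$, we get $\lambda_k\|\nabla\mathbf f(\mathbf x_k)\|\le c(\lambda_kQ+W_k)$. Also,
\begin{align*}
\|\mathbf G_{k+1}-\mathbf G_k\|\le2L_g\|\mathbf x_{k+1}-\mathbf x_k\|+\Lambda_k\lambda_k\|\nabla\mathbf f(\mathbf x_k)\|.
\end{align*}
Hence \eqref{eq:n2}--\eqref{eq:n4} give, for a constant $c_0$,
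\begin{align*}
\|\xi_{k+1}\|_{\mathbf R}&\le\sigma\|\xi_k\|_{\mathbf R}+c\hat\gamma_kW_k,\\
\|\eta_{k+1}\|_{\mathbf C}&\le\sigma\|\eta_k\|_{\mathbf C}+c_0\|\xi_k\|_{\mathbf R}+c\hat\gamma_kW_k+c\Lambda_k\lambda_kQ.
\end{align*}
Let $s_k\triangleq(1+\frac{2c_0}{1-\sigma})\|\xi_k\|_{\mathbf R}+\|\eta_k\|_{\mathbf C}$ and $\rho\triangleq\frac{3+\sigma}4$. For small $\gamma_*$ we obtain
\begin{align}\label{eq:s}
s_{k+1}\le\rho s_k+c\hat\gamma_k\|\bar g_k\|+c\Lambda_k\lambda_kQ.
\end{align}

Second, we combine this with descent. By \eqref{eq:n1}, $\bar x_{k+1}=\bar x_k-\alpha_k(\bar g_k+d_k)$ with $\|d_k\|\le cs_k$. Since $2L_g\alpha_k\le1$ for small $\gamma_*$, the descent lemma gives
\begin{align*}
E_k(\bar x_{k+1})\le E_k(\bar x_k)-\tfrac{\alpha_k}2\|\bar g_k\|^2+c\hat\gamma_ks_k^2.
\end{align*}
Let $\Phi_k\triangleq(E_k(\bar x_k)+s_k^2)^{1/2}$ and $h_k\triangleq\frac14\mu_f\theta\hat\gamma_k\lambda_k$. We use $(\rho s+t)^2\le\rho s^2+t^2/(1-\rho)$ and $\|\bar g_k\|^2\ge2\mu_f\lambda_kE_k(\bar x_k)$. For small $\gamma_*$,
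\begin{align*}
&E_k(\bar x_{k+1})+\left(\rho s_k+c\hat\gamma_k\|\bar g_k\|\right)^2\\
&\quad\le E_k(\bar x_k)-\tfrac{\theta\hat\gamma_k}4\|\bar g_k\|^2+\tfrac{1+\rho}2s_k^2\le(1-2h_k)\Phi_k^2.
\end{align*}
By Lemma~\ref{lem:tik}(iv), \eqref{eq:s} and the triangle inequality in $\mathbb R^2$,
\begin{align*}
\Phi_{k+1}\le(1-h_k)\Phi_k+cQ\sqrt{\lambda_k}/(k+1).
\end{align*}
The first $k_0$ steps involve only Lipschitz maps, so $\Phi_{k_0}\le c_2D$. For $k_0$ large enough, Lemma~\ref{lem:rec} yields
\begin{align}\label{eq:Phi}
\Phi_k\le\frac{cQ\sqrt{\lambda_k}}{\hat\gamma_0\lambda_0(k+1)^\beta}+c_2De^{-k^\beta/c_2}.
\end{align}

Lemma~\ref{lem:tik}(iii) gives $E_k(x)\le c\Phi_k^2$ for each point $x$ in the statement. After enlarging $c_2$, parts (a) and (b) follow from \eqref{eq:Phi}, Lemma~\ref{lem:tik}(i),(ii) and strong convexity. For (c), insert $\|\bar g_k\|\le c\Phi_k$ into \eqref{eq:s}, and note that $a+b/2+\beta=1-b/2$. The last assertion holds because $2a+3b<2$ means $b<2\beta$.
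\end{proof}

To match Theorem~\ref{th:all}, we use Nesterov's method with a vanishing regularization parameter, in the spirit of \cite{ABCR22,MST26,ST26}.
\begin{theorem}[A matching first-order method]\label{th:acc}
If $p,q>0$ and $q+\min\{p,q\}\le2$, then some method as in Definition~\ref{def:method} attains $(p,q)$.
\end{theorem}
\begin{proof}
Note that $q<2$. All agents use the same iterate $x_k$ and average their gradients. Let $\lambda_k\triangleq\min\{1,A(k+1)^{-q}\}$ with $A$ large, let $\vartheta_k\triangleq\sqrt{\lambda_k/2}$, and start from $x_0'=x_0''=0$. Set
\begin{align*}
x_k&:=(x'_k+\vartheta_kx''_k)/(1+\vartheta_k),\\
x'_{k+1}&:=x_k-\tfrac12\nabla F_{\lambda_k}(x_k),\\
x''_{k+1}&:=(1-\vartheta_k)x''_k+\vartheta_k\left(x_k-\nabla F_{\lambda_k}(x_k)/\lambda_k\right).
\end{align*}
This is one step of Nesterov's constant-momentum method for the $\lambda_k$--strongly convex, $2$--smooth function $F_{\lambda_k}$. From any pair $(x',x'')$, such a step multiplies the potential
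\begin{align*}
V_k(x',x'')\triangleq E_{\lambda_k}(x')+\tfrac{\lambda_k}2\|x''-x^*_{\lambda_k}\|^2
\end{align*}
by at most $1-\vartheta_k$ \cite[Section~4.5]{AST21}. Let $\Phi_k\triangleq V_k(x'_k,x''_k)^{1/2}$. For large $k$, Lemma~\ref{lem:tik}(iv) gives, with an absolute constant $c$,
\begin{align*}
\Phi_{k+1}\le(1-\vartheta_k/2)\Phi_k+c\|x^*\|\sqrt{\lambda_k}/(k+1).
\end{align*}
Any fixed number of initial iterates is bounded uniformly on $\mathscr P$. By Lemma~\ref{lem:rec}, $\Phi_k\le c\|x^*\|/(k+1)+o_k$. Here $o_k$ stands for terms that decay faster than every power of $k$, uniformly on $\mathscr P$.

We have $\|x_k-x'_k\|\le\vartheta_k\|x''_k-x'_k\|\le2\Phi_k$. So Lemma~\ref{lem:tik}(iii) gives $E_{\lambda_k}(x_k)\le10\Phi_k^2$. By Lemma~\ref{lem:tik}(ii), the infeasibility is $\mathcal O(k^{-q})$. By Lemma~\ref{lem:tik}(i), the suboptimality is at most
\begin{align*}
\|x^*\|^2\left(\frac{c}{A(k+1)^{2-q}}-\frac{A}{4(k+1)^q}\right)+o_k.
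\end{align*}
If $q\le1$ and $A^2\ge4c$, the bracket is nonpositive and every $p$ is attained. If $q>1$, then $p\le2-q$ and the bound is $\mathcal O(k^{-p})$.
\end{proof}

Combining the four theorems gives the two trade-offs.
\begin{corollary}[Exact trade-offs]\label{cor:exact}
Let $p,q>0$.

\noindent(a) Some method as in Definition~\ref{def:method} attains $(p,q)$ if and only if $q+\min\{p,q\}\le2$.

\noindent(b) Fix $a\in[0,1)$ and weights that satisfy Assumption~\ref{as:RC}. Algorithm~\ref{alg} attains $(p,q)$ for some schedule in Assumption~\ref{as:rules} if and only if $2q+\min\{p,q\}\le2(1-a)$.

\noindent(c) Fix such weights and a schedule to which Theorem~\ref{th:upper} applies on $\mathscr P$. If $2a+3b<2$, Algorithm~\ref{alg} attains $(p,b)$ for every $p$. If $2a+3b>2$, it attains $(p,b)$ if and only if $p\le2(1-a-b)$.
\end{corollary}
\begin{proof}
\textbf{(a)} Apply Theorem~\ref{th:all} with $\delta_k=2C(k+1)^{-\min\{p,1\}}$. It gives $q\le\max\{1,2-p\}$, which is equivalent to the stated inequality. Theorem~\ref{th:acc} is the converse.

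\noindent\textbf{(b, c)} Necessity is Theorem~\ref{th:pp}. On $\mathscr P$ we have $Q=\|\nabla f(x^*)\|=\|x^*\|$, while $D$ and the first $k_0$ iterates are uniformly bounded. So Theorem~\ref{th:upper} shows that $(2\beta,b)$ is attained. The first two terms in Theorem~\ref{th:upper}(a) have a nonpositive sum beyond an instance-independent index if $b<2\beta$, and also if $b=2\beta$ and $\lambda_0$ is large enough. In these cases every pair $(p,b)$ is attained. This proves (c). For (b), take equal step-sizes with $\hat\gamma_0\le\gamma_*$, which allows $\theta=u^Tv/m>0$ \cite{PSXN21}. Take $b=q$ and $\lambda_0$ large. The stated inequality says that $p\le2\beta$ or $b\le2\beta$.
\end{proof}

\begin{remark}[Distance to the solution]
Corollary~2(b) of \cite{You21} also states a polynomial rate for $\|\bar x_k-x^*\|^2$ on least-norm problems. No fixed exponent is valid, even with instance-dependent constants. Take $n=1$, an integer $r>b/\beta$, and $g_i'(x)=-\frac1r\min\{\max\{1-x,0\},1\}^r$. This instance belongs to $\mathscr P$, with $x^*=1$ and $1-x^*_\lambda\sim(r\lambda)^{1/r}$ as $\lambda\to0$. By Theorem~\ref{th:upper}(b), $|\bar x_k-x^*|$ has exact order $k^{-b/r}$, and $r$ can be arbitrarily large.
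\end{remark}

\end{document}
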